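# A short convergence proof for an algorithm for variational inequality over the fixed point set of a nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iemoto, Hishinuma and Iiduka studied the iteration $y_n=T(x_n-r_nAx_n)$, $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$ in a real Hilbert space, where $A$ is monotone and hemicontinuous and $T$ is strongly nonexpansive with a fixed point. Their main theorem gives weak convergence to a solution of the variational inequality for $A$ over the fixed point set of $T$, provided that $\{Ax_n\}$ is bounded, $\limsup\alpha_n<1$, $\sum r_n<\infty$, and $\|x_n-y_n\|/r_n\to0$. We observe that the last two hypotheses make $\{x_n\}$ a Cauchy sequence. This leads to a short, self-contained proof, which yields strong convergence, requires $T$ only to be nonexpansive, and does not use $\limsup\alpha_n<1$. We also shorten the proof of their second theorem, which treats square-summable step sizes under an additional condition on the solution set, and show that convergence in that theorem need not be strong.

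**MSC:** 47H05; 47H09; 47J20; 47J25

**Keywords:** variational inequality problem; fixed point set; nonexpansive mapping; monotone operator; strong convergence

## 1 Introduction

This paper concerns the variational inequality problem for a monotone, hemicontinuous operator $A$ on a real Hilbert space $H$, constrained by the fixed point set of a nonexpansive mapping $T\colon H\to H$:

$$\text{find } v\in \mathrm{Fix}(T) \text{ such that } \langle u-v,Av\rangle\ge0 \text{ for all } u\in\mathrm{Fix}(T). \tag{1}$$

The projected gradient method [1] would require the projection onto $\mathrm{Fix}(T)$, which is seldom available. Yamada's hybrid steepest descent method [2] evaluates $T$ instead, and is designed for strongly monotone, Lipschitz continuous $A$. For operators that are only monotone and hemicontinuous, Iiduka [3] analyzed the iteration

$$y_n=T(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n \tag{2}$$

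with $T$ firmly nonexpansive. Among his hypotheses is the following condition on the generated sequences:

$$\{Ax_n\}\text{ is bounded}\quad\text{and}\quad \lim_{n\to\infty}\frac{\|x_n-y_n\|}{r_n}=0. \tag{3}$$

Reference [4] treats the same iteration for continuous operators on $\mathbb R^N$. A hypothesis similar to the limit in (3) occurs in Moudafi's work on hierarchical fixed point problems [5].

Iemoto, Hishinuma and Iiduka [6] extended the analysis to strongly nonexpansive mappings [7]. Their main result [6, Theorem 3.1] assumes that $T$ is strongly nonexpansive, $\mathrm{Fix}(T)\neq\emptyset$, $\{\alpha_n\}\subset[0,1)$, and $\{r_n\}\subset(0,1)$. It states that if (3) holds, $\limsup_n\alpha_n<1$, and $\sum_n r_n<\infty$, then $\{x_n\}$ converges weakly to a solution of Problem (1). Their proof, which is the only earlier one we know, has five stages:

1. The limit of $\|x_n-u\|$ exists for each $u\in\mathrm{Fix}(T)$, by a lemma of Tan and Xu [8].
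2. Strong nonexpansivity gives $\|x_n-Tx_n\|\to0$.
3. Weak cluster points are fixed points, by the demiclosedness principle.
4. They solve Problem (1), by division by $r_n$ and Minty's lemma.
5. There is only one weak cluster point, by Opial's condition [9].

In this paper, we replace stages 1, 2, 3, and 5 with the observation that

$$\|x_{n+1}-x_n\|\le\|x_n-y_n\|=o(r_n).$$

Since $\sum_n r_n<\infty$, the iterates converge in norm, and their limit is a fixed point by continuity. Only stage 4 remains. We take its idea from [6], but apply it to $y_n$ rather than $x_{n+1}$, so that $\alpha_n$ drops out of the calculation. The resulting proof uses no weak compactness, demiclosedness, Opial's condition, or lemma on recursive inequalities. It gives strong convergence, and it does not need strong nonexpansivity, $\mathrm{Fix}(T)\ne\emptyset$, or $\limsup_n\alpha_n<1$ as hypotheses.

We also prove the companion result [6, Theorem 3.2], which assumes $\sum_n r_n^2<\infty$ and an additional condition on the solution set. Here the gain is smaller: stage 2 disappears, along with strong nonexpansivity and $\limsup_n\alpha_n<1$, but the classical weak convergence argument is still used.

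Section 2 proves the two standard facts needed for the main theorem. Section 3 contains the convergence proofs, Section 4 gives two examples on their scope, and Section 5 is a brief summary.

## 2 Preliminaries

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\mathbb N:=\{1,2,\dots\}$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $I$ for the identity mapping and $P_C$ for the metric projection onto a nonempty, closed convex set $C$.

### 2.1 Nonexpansivity and fixed point set

We call $T\colon H\to H$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. Such a mapping is *strongly nonexpansive* [7] if $(p_n-q_n)-(Tp_n-Tq_n)\to0$ whenever $\{p_n\}$ and $\{q_n\}$ are bounded and $\|p_n-q_n\|-\|Tp_n-Tq_n\|\to0$. The latter notion serves here only for comparison with [6].

For nonexpansive $T$, the set $\mathrm{Fix}(T):=\{x\in H: Tx=x\}$ is convex (see, *e.g.*, [10]). Indeed, if $u,v\in\mathrm{Fix}(T)$, $t\in[0,1]$, and $w:=(1-t)v+tu$, then

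$$\begin{aligned}\|Tw-w\|^2&=(1-t)\|Tw-v\|^2+t\|Tw-u\|^2-t(1-t)\|u-v\|^2\\&\le(1-t)\|w-v\|^2+t\|w-u\|^2-t(1-t)\|u-v\|^2=0.\end{aligned}$$

### 2.2 Variational inequality

We call $A\colon H\to H$ *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in H$, and *hemicontinuous* if $t\mapsto A(x+t(y-x))$ is weakly continuous on $[0,1]$ for all $x,y\in H$. For a convex set $C\subset H$, put

$$\mathrm{VI}(C,A):=\{v\in C:\langle u-v,Av\rangle\ge0\text{ for all }u\in C\}.$$

We need one direction of Minty's lemma [11, 12]: if $A$ is hemicontinuous and $v\in C$, then

$$\langle u-v,Au\rangle\ge0\ \text{ for all }u\in C\quad\Longrightarrow\quad v\in\mathrm{VI}(C,A). \tag{4}$$

To see this, replace $u$ by $v+t(u-v)\in C$ with $t\in(0,1]$. Dividing by $t$ gives $\langle u-v,A(v+t(u-v))\rangle\ge0$, and we let $t\downarrow0$.

## 3 Convergence to a solution of variational inequality over fixed point set

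Throughout this section, $T\colon H\to H$ is nonexpansive and $A\colon H\to H$ is monotone and hemicontinuous. The algorithm is that of [3, 6], with wider parameter ranges.

**Algorithm 3.1**

Step 0. Take any $x_1\in H$ and set $n:=1$.

Step 1. Select $r_n>0$ and $\alpha_n\in[0,1]$, and put

$$y_n:=T(x_n-r_nAx_n),\qquad x_{n+1}:=\alpha_nx_n+(1-\alpha_n)y_n.$$

Step 2. Increase $n$ by one and return to Step 1.

We write

$$M:=\sup_{n\in\mathbb N}\|Ax_n\|,\qquad e_n:=\frac{x_n-y_n}{r_n},$$

so that condition (3) reads $M<\infty$ and $e_n\to0$. The next lemma identifies the limit in both theorems.

**Lemma 3.1** *Suppose that Algorithm 3.1 satisfies (3) and that $r_n\to0$. If a subsequence of $\{x_n\}$ converges weakly to $v\in\mathrm{Fix}(T)$, then $v\in\mathrm{VI}(\mathrm{Fix}(T),A)$.*

*Proof* Let $u\in\mathrm{Fix}(T)$. Since $T$ is nonexpansive,

$$\|(x_n-u)-r_ne_n\|^2=\|y_n-u\|^2\le\|(x_n-u)-r_nAx_n\|^2.$$

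Expand the two outer terms, discard $r_n^2\|e_n\|^2$, and divide by $2r_n$. Together with the monotonicity of $A$, this gives

$$\langle x_n-u,Au\rangle\le\langle x_n-u,Ax_n\rangle\le\langle x_n-u,e_n\rangle+\tfrac12M^2r_n.$$

Along the given subsequence, which is bounded, the right-hand side tends to $0$. Hence $\langle v-u,Au\rangle\le0$ for every $u\in\mathrm{Fix}(T)$, and (4) applies. □

The following theorem contains [6, Theorem 3.1].

**Theorem 3.1** *Suppose that the sequences in Algorithm 3.1 satisfy*

$$\sup_{n\in\mathbb N}\|Ax_n\|<\infty,\qquad\sum_{n=1}^\infty r_n<\infty,\quad\text{and}\quad\lim_{n\to\infty}\frac{\|x_n-y_n\|}{r_n}=0.$$

*Then $\{x_n\}$ converges strongly to a point of $\mathrm{VI}(\mathrm{Fix}(T),A)$.*

*Proof* Since $\{e_n\}$ is bounded,

$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|=\sum_{n=1}^\infty(1-\alpha_n)r_n\|e_n\|<\infty.$$

Thus $\{x_n\}$ is a Cauchy sequence, and $x_n\to v$ for some $v\in H$. As $r_n\to0$, we also have $x_n-r_nAx_n\to v$ and $T(x_n-r_nAx_n)=x_n-r_ne_n\to v$. The continuity of $T$ gives $Tv=v$, and Lemma 3.1 gives $v\in\mathrm{VI}(\mathrm{Fix}(T),A)$. □

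**Remark 3.1** Under the hypotheses of Theorem 3.1, summing the increments from $n$ onward gives the error bound

$$\|x_n-v\|\le\Bigl(\sup_{k\ge n}\|e_k\|\Bigr)\sum_{k=n}^\infty r_k=o\Bigl(\sum_{k=n}^\infty r_k\Bigr).$$

**Remark 3.2** As in [6], the condition $e_n\to0$ is an assumption on the generated sequences. It cannot be omitted from Theorem 3.1. For $H=\mathbb R$, $T=A=I$, $\alpha_n=0$, $r_n=(n+1)^{-2}$, and $x_1=1$, we get $x_n=(n+1)/(2n)\to1/2$, whereas the only solution is $0$.

We turn to square-summable step sizes. The next theorem contains [6, Theorem 3.2]. In its proof, step (a) follows the estimate in [6, Lemma 3.1(B)], while steps (b) and (c) write out the classical arguments of Browder [13] and Opial [9].

**Theorem 3.2** *Suppose that Algorithm 3.1 satisfies (3), that $\sum_{n=1}^\infty r_n^2<\infty$, and that $S:=\mathrm{VI}(\mathrm{Fix}(T),A)$ is nonempty. Suppose also that, for some $n_0\in\mathbb N$,*

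$$\langle x_n-u,Ax_n\rangle\ge0\quad\text{for all }u\in S\text{ and }n\ge n_0. \tag{5}$$

*Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* We establish three claims:

(a) $\{\|x_n-u\|\}$ converges for every $u\in S$.

(b) Every weak cluster point of $\{x_n\}$ lies in $S$.

(c) $\{x_n\}$ converges weakly.

(a) Let $u\in S$ and $n\ge n_0$. By (5),

$$\|y_n-u\|^2\le\|(x_n-u)-r_nAx_n\|^2\le\|x_n-u\|^2+M^2r_n^2.$$

The final bound also holds for $\|x_{n+1}-u\|^2$, because $x_{n+1}$ lies on the segment joining $x_n$ and $y_n$. Hence $\|x_n-u\|^2+M^2\sum_{k\ge n}r_k^2$ is nonincreasing for $n\ge n_0$, which proves (a). In particular, $\{x_n\}$ is bounded.

(b) Let $x_{n_i}\rightharpoonup v$. We have

$$\|x_n-Tv\|\le\|x_n-y_n\|+\|y_n-Tv\|\le\|x_n-v\|+r_n(\|e_n\|+M).$$

Since $\{x_n\}$ is bounded and $r_n\to0$, it follows that

$$\|v-Tv\|^2+2\langle x_n-v,v-Tv\rangle=\|x_n-Tv\|^2-\|x_n-v\|^2\le o(1).$$

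Passing to the limit along $\{n_i\}$ gives $Tv=v$. By Lemma 3.1, $v\in S$.

(c) Let $v$ and $w$ be weak cluster points. By (a) and (b), the sequence

$$2\langle x_n,v-w\rangle=\|x_n-w\|^2-\|x_n-v\|^2+\|v\|^2-\|w\|^2$$

converges. Therefore $\langle v,v-w\rangle=\langle w,v-w\rangle$, that is, $v=w$. A bounded sequence in $H$ with at most one weak cluster point converges weakly, and by (b) the limit lies in $S$. □

Corollaries 3.1 and 3.2 of [6] follow, and the endpoint $\alpha=1$ is now allowed.

**Corollary 3.1** *Let $\alpha\in(0,1]$, and in Algorithm 3.1 use $y_n:=((1-\alpha)I+\alpha T)(x_n-r_nAx_n)$. If the resulting sequences satisfy the hypotheses of Theorem 3.1 (respectively, Theorem 3.2), then $\{x_n\}$ converges strongly (respectively, weakly) to a point of $\mathrm{VI}(\mathrm{Fix}(T),A)$.*

*Proof* The mapping $(1-\alpha)I+\alpha T$ is nonexpansive and has the same fixed points as $T$. □

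## 4 Examples

Neither example is needed for the proofs above. The first shows that the hypotheses of Theorem 3.1 can hold when $T$ is not strongly nonexpansive.

**Example 4.1** On $\mathbb R^2$, let $T(s,t):=(\max\{s,0\},-t)$ and $A(s,t):=(1,0)$. Then $T$ is nonexpansive and $\mathrm{Fix}(T)=[0,\infty)\times\{0\}$. The constant sequences $p_n=(0,1)$ and $q_n=(0,0)$ show that $T$ is not strongly nonexpansive.

Take $x_1:=(-1,1)$, $\alpha_n:=1/2$, and $r_n:=(n+1)^{-2}$. For $n\ge2$, we have $x_n=(-2^{1-n},0)$ and $y_n=(0,0)$, so $\|e_n\|=(n+1)^22^{1-n}\to0$. Thus Theorem 3.1 applies. The limit $(0,0)$ is the unique solution of Problem (1).

The second example shows that strong convergence can fail in Theorem 3.2, even under all the hypotheses of [6, Theorem 3.2].

**Example 4.2** Hundal [14] (see also [15]) proved that there are a closed hyperplane $L$ and a closed convex cone $K$ in $\ell^2$, with $K\cap L\ne\emptyset$, and a point $x_1$ such that $\{(P_KP_L)^nx_1\}$ converges weakly but not strongly. Let $T:=P_KP_L$, which is strongly nonexpansive as a composition of metric projections [7]. With $A:=0$ and $\alpha_n:=0$, Algorithm 3.1 gives $x_{n+1}=y_n=Tx_n$ for any step sizes. Moreover, $S=\mathrm{Fix}(T)\neq\emptyset$ and (5) holds. It remains to choose $\{r_n\}$.

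Put $d_n:=\|x_n-x_{n+1}\|$. Each $d_n$ is positive, since otherwise $\{x_n\}$ would be eventually constant. Fix $u\in K\cap L$. Applying the inequality $\|x-P_Cx\|^2\le\|x-u\|^2-\|P_Cx-u\|^2$ with $C=L$ and $C=K$, we obtain

$$\tfrac12d_n^2\le\|x_n-P_Lx_n\|^2+\|P_Lx_n-x_{n+1}\|^2\le\|x_n-u\|^2-\|x_{n+1}-u\|^2.$$

Hence $R_n:=\sum_{k\ge n}d_k^2$ is finite and tends to $0$. Set $r_n:=c\,d_nR_n^{-1/4}$, where $c>0$ and $2c^2\sqrt{R_1}<1$. Then

$$r_n^2=c^2\,\frac{R_n-R_{n+1}}{\sqrt{R_n}}\le2c^2\bigl(\sqrt{R_n}-\sqrt{R_{n+1}}\bigr),\qquad\frac{\|x_n-y_n\|}{r_n}=\frac{R_n^{1/4}}{c}\to0.$$

So $\sum_nr_n^2<1$, $\{r_n\}\subset(0,1)$, and (3) holds, but $\{x_n\}$ does not converge strongly.

## 5 Conclusion

Under condition (3), summable step sizes force the iterates of (2) to trace a path of finite length. This reduces the main theorem of [6] to the completeness of $H$, one expansion of the nonexpansivity inequality, and Minty's argument. It also upgrades the conclusion to strong convergence and allows any nonexpansive $T$. For square-summable step sizes, with a nonempty solution set and conditions (3) and (5), nonexpansivity again suffices, but only weak convergence can be guaranteed.
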